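# A Golden-Ratio Limit on Efficiently Computable Equilibria of Two Intermittently Cooperating Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the IC2PP game of Shedlezki and Agmon, two selfish agents choose paths in a graph and can shorten the delay at a node by meeting there. That work states that a Pure Nash Equilibrium (PNE) always exists and that the non-dominated ones can be listed in polynomial time. We show that the first statement is false and that the second is false unless P = NP. We then determine the best approximate guarantee that can be computed efficiently.

Let $\varphi=(1+\sqrt5)/2$, and allow paths to revisit nodes. Every instance has a $\varphi$-approximate PNE, computable in polynomial time. For every $\alpha<\varphi$, there are undirected instances with no $\alpha$-approximate PNE whose paths have polynomial length, and directed instances with none at all. On undirected graphs, even paths of unlimited length cannot guarantee the factor $1.57$. Deciding whether an $\alpha$-approximate PNE exists is NP-hard for each rational $\alpha\in[1,1.57]$, and for each rational $\alpha\in[1,\varphi)$ if the paths must be simple.

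## 1 Introduction

Imagine two delivery robots, owned by different firms, crossing a building with heavy doors. A robot can open a door alone, but two open it much faster. One robot may take a detour to join the other at a door. The detour passes a second door, where the other robot can now arrive at the last moment, slip through, and take a shortcut to its own target. The first robot is left to face the original door alone, and would have done better without the detour.

Shedlezki and Agmon [7] model such situations as the **Intermittent Strategic Cooperation-Based Two-Agent Path Planning (IC2PP)** problem. They state that every instance has a PNE, and that all non-dominated PNEs can be enumerated in polynomial time. The scenario above gives a six-node counterexample to the existence statement (Section 4.2). We therefore ask how much stability can be guaranteed. Call a joint strategy an $\alpha$-PNE if neither agent can reduce its travel time by a factor greater than $\alpha$.

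For efficient algorithms, the answer is the golden ratio $\varphi\approx1.618$. We compute a $\varphi$-PNE of any instance in polynomial time, however large the savings from cooperation are (Theorem 1). As in the formal definition in [7], paths may revisit nodes. For every $\alpha<\varphi$, we construct undirected instances in which any $\alpha$-PNE needs exponentially many steps (Theorem 2). Hence no polynomial-time algorithm that writes out the paths can guarantee a factor below $\varphi$, and this requires no complexity assumption. On directed graphs, $\varphi$ is the exact threshold for existence. On undirected graphs with no limit on path length, we place the existence threshold between $1.57$ and $\varphi$.

Finally, it is hard to recognize the instances that allow a better factor (Theorem 3). In particular, deciding whether an exact PNE exists is NP-hard, even with a constant number of cooperation nodes. Polynomial-time enumeration of the non-dominated PNEs is therefore impossible unless P = NP.

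## 2 Related Work

The closest work is [7], from which we take the model and two ideas. The first is that a best response joins the other agent as early as possible and leaves it only once [7, Theorem 1]. Our Lemma 1 is a version of this result that accounts for repeated nodes and deliberate waiting. The second is to extend a cooperation segment forward and backward until no deviation remains [7, Lemmas 5 and 6]. Backward extension can destroy stability, and the main work in our upper bound is to control this loss. We know of no published bounds on approximate equilibria in IC2PP.

Timed network games also let agents benefit from occupying a node at the same time. They are potential games and always have a PNE [2]. There, sharing changes what an agent pays, whereas in IC2PP it changes when the agent reaches all later nodes. Routing games over time with FIFO queues can lack a PNE [5], but their agents obstruct one another rather than help.

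Approximate PNEs are a standard substitute when exact ones fail to exist, for example in weighted network design [3]. Anshelevich and Sekar [1] obtain the factor $\varphi$ in social coordination games by balancing $\alpha$ against $1+1/\alpha$. The same balance appears in our analysis, although their game has no paths or timing. Our hardness proof follows the familiar plan of attaching a computational gadget to an instance without equilibria. Christodoulou et al. [4] use this plan for weighted congestion games.

## 3 Approximate Equilibria in IC2PP: Problem Definition

> Two agents each commit to a path and want to reach their own targets as early as possible. For which $\alpha$ can we always find two paths from which neither agent gains more than a factor $\alpha$ by deviating?

We use the model of [7]. Agent $a_i$ leaves $s_i$ at time $0$ for its target $g_i\ne s_i$ in a connected undirected graph $G=(V,E)$. Throughout, $\{i,j\}=\{1,2\}$. Each edge has a travel time $\tau_{uv}>0$. Each node has delays $\tau_v^1\ge\tau_v^2\ge0$ for one and for two agents. All these numbers are rational. We write $\Delta_v=\tau^1_v-\tau^2_v$, and call $v$ a *cooperation node* if $\Delta_v>0$.

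A *path* is a sequence of at least two nodes in which consecutive nodes are adjacent. It is *simple* if no node repeats. Its *visits* are its positions other than the first and last, and only visits incur delays. A *strategy* of $a_i$ is a path from $s_i$ to $g_i$ in which some visits may be *marked* for deliberate waiting.

An agent that begins a visit of $v$ at time $t$ is available during $[t,t+\Delta_v]$ if the visit is unmarked, and during $[t,\infty)$ if it is marked. If the other agent begins a visit of $v$ at a time $t'$ in this interval, the agents *meet*, and both leave at time $t'+\tau_v^2$. Without a meeting, an unmarked visit ends at $t+\tau^1_v$ and a marked visit never ends. Thus every visit lasts at least $\tau_v^2$, and an unmarked one lasts at most $\tau_v^1$.

We write $T(\pi^i\mid\pi^j)$ for the arrival time of $a_i$, which we call its *cost*. We write $T(\pi)$ for the time needed to traverse $\pi$ alone, ignoring marks. The shortest independent path from $u$ to $v$ is $SIP_{u,v}$. Ties are broken so that a prefix of $SIP_{s_i,v}$ ending at $u$ is $SIP_{s_i,u}$. Let
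$$d(u,v)=T(SIP_{u,v}),\qquad S_i=d(s_i,g_i),\qquad B_i(\pi^j)=\min_{\pi}T(\pi\mid\pi^j).$$
Playing $SIP_{s_i,g_i}$ without marks shows that $B_i(\pi^j)\le S_i$.

**Definition 1 (Approximate PNE).** A joint strategy $(\pi^1,\pi^2)$ is an *$\alpha$-PNE* if $T(\pi^i\mid\pi^j)\le\alpha B_i(\pi^j)$ for both agents.

We often use the identity $1+1/\varphi=\varphi$.

## 4 Properties of Approximate Equilibria

We first describe best responses and show that exact equilibria can fail to exist. We then study how a cooperation segment changes when it is extended at either end.

### 4.1 Best response

**Definition 2 (Exposed, Clear, Safe).** Let $\pi$ be a path of $a_j$ from $s_j$. Let $v_1,\dots,v_p$ be its visits, reached at times $t_1,\dots,t_p$ when $a_j$ travels alone and ignores marks. Visit $r$ is *exposed* if it is marked or if
$$d(s_i,v_r)\le t_r+\Delta_{v_r}.$$
The path is *clear* if it has no exposed visit. A strategy $P$ of $a_j$ is *safe* if it has no marks and $B_i(P)=S_i$.

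Clear paths correspond to the non-cooperative partial paths of [7].

**Lemma 1 (Best Response).** *Let $\pi$ be a strategy of $a_j$. If $\pi$ is clear, then $B_i(\pi)=S_i$. Otherwise, let $r_0$ be its first exposed visit, and set*
$$\theta_{r_0}=\max\{t_{r_0},d(s_i,v_{r_0})\}+\tau^2_{v_{r_0}},\qquad \theta_{r+1}=\theta_r+\tau_{v_rv_{r+1}}+\tau^2_{v_{r+1}}.$$

*(a) Whatever $a_i$ plays, $a_j$ leaves visit $r\ge r_0$ no earlier than $\theta_r$.*

*(b) By joining $a_j$ at visit $r_0$ and leaving it after visit $r$, agent $a_i$ obtains cost at most $\theta_r+d(v_r,g_i)$. Moreover,*
$$B_i(\pi)=\min\Big\{S_i,\ \min_{r\ge r_0}\big(\theta_r+d(v_r,g_i)\big)\Big\}.$$

The proof is in Appendix A.

### 4.2 An instance without a PNE

Take two cooperation nodes $e,c$ with $\tau^1_e=10$, $\tau^1_c=5$ and $\tau^2_e=\tau^2_c=0$. The four sources and targets have $\tau^1=\tau^2=100$, so no equilibrium path passes through them. The edges are as follows.

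| Edge | $s_1g_1$ | $s_2c$ | $s_2e$ | $s_1e,\ ec,\ eg_2,\ cg_1,\ cg_2$ |
|---|---|---|---|---|
| Time | 15 | 12 | 10 | 1 |

Suppose $a_1$ takes its direct edge. The only best response of $a_2$ is $(s_2,c,g_2)$. Against that path, $a_1$ improves from $15$ to $13$ by taking $(s_1,e,c,g_1)$.

Suppose instead that $a_1$ begins with $e$. Then $a_2$ can arrive at time $11$, and only along $(s_2,e,g_2)$. Against that path, $a_1$ leaves $e$ at time $10$ and must pass $c$ alone, so its cost is at least $17>15$. Hence there is no PNE, contrary to [7, Theorem 3].

The existence proof in [7, Appendix D] asserts that a stable cooperation segment that benefits both agents remains stable when it is extended backward along one agent's shortest path. This is true for that agent (see Lemma 4), but can fail for the agent who joins. Here, extending the segment $(c)$ to $(e,c)$ gives $a_2$ a better departure node.

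### 4.3 Cooperation routes

Let $M(v)=\max\{d(s_1,v),d(s_2,v)\}$. A *route* $Q$ is a path or a single node, to be traversed by both agents together. If $Q$ has first node $c$ and last node $u$, define, counting nodes and edges with multiplicity,
$$\theta(Q)=M(c)+\sum_{v\in Q}\tau_v^2+\sum_{xy\in Q}\tau_{xy},\qquad f_i(Q)=\theta(Q)+d(u,g_i),\qquad \Delta(Q)=\sum_{v\in Q}\Delta_v .$$
Let $\pi^i(Q)=SIP_{s_i,c}\circ Q\circ SIP_{u,g_i}$, with a single mark at the beginning of $Q$. A *run* of a path is a route formed by consecutive visits of that path. We use five facts.

**(R1)** Extending a route never decreases $f_i+\Delta$. This follows from $d(u,g_i)\le\tau_{uv}+\tau_v^1+d(v,g_i)$.

**(R2)** Extending a route through the visits of a shortest path from its last node to $g_i$ does not increase $f_i$ at any step. Indeed, the preceding inequality is then an equality.

**(R3)** If $e$ is an exposed visit of $SIP_{s_j,c}$, then
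$$M(e)+\tau_e^2\le d(s_j,e)+\tau_e^1<d(s_j,c)\le M(c).$$
For a run $R$ of this path from $e$ to $u$, the *lead* $\lambda(R)=d(s_j,u)+\tau_u^1-\theta(R)$ is therefore nonnegative, and it does not decrease as $R$ grows. Also, $\Delta(R)\le d(s_j,c)\le M(c)$.

**(R4)** $T(\pi^i(Q)\mid\pi^j(Q))\le f_i(Q)$. Both agents reach their marked visits by time $M(c)$, and neither visits $c$ earlier. They meet there and traverse $Q$ together.

**(R5)** If a strategy $\pi$ of $a_j$ reaches its first exposed visit by a shortest path, then $B_i(\pi)=\min\{S_i,\min_R f_i(R)\}$, where $R$ ranges over the runs of $\pi$ that start at that visit. This restates Lemma 1.

**Definition 3 (Stable and Closed Routes).** A route $Q$ with last node $u$ is *stable* if $f_i(Q)\le f_i(Q')$ for both agents and every prefix $Q'$ of $Q$. It is *closed* if, for both choices of $i$, no extension of $Q$ through the visits of $SIP_{u,g_j}$ has smaller $f_i$.

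Stability adapts [7, Definition 4]. Every route counts as a prefix of itself. If $Q$ is closed, starts at $c$, and $SIP_{s_j,c}$ is clear, then (R5) gives
$$B_i(\pi^j(Q))=\min\Big\{S_i,\ \min_{Q'\text{ prefix of }Q}f_i(Q')\Big\}.\tag{1}$$

### 4.4 Departure segment

**Lemma 2 (Closure).** *Any route $Q$ can be extended, in polynomial time and by $O(|V|^2)$ nodes, to a closed route $Q^+$ with the following property. For both agents and every prefix $Q'$ of $Q^+$ that contains $Q$, we have $f_i(Q^+)\le f_i(Q')$.*

*Proof.* While the route is not closed, choose an $i$ that violates the definition. Replace the route by the extension toward $g_j$ that minimizes $f_i$. By (R2), $f_j$ does not increase at any step of this extension, so the stated inequalities are maintained. Two rounds cannot end at the same node, since the later route would have larger $f_1$ and $f_2$. Hence there are at most $|V|$ rounds. ∎

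**Lemma 3 (Joining an Unsafe Path).** *Let $P$ be an unmarked strategy of $a_i$ that is not safe, with first exposed visit $b$. Suppose its parts before and after $b$ are shortest paths. Then one can find in polynomial time a stable route $Q$ starting at $b$ with $f_j(Q)=B_j(P)$ and $f_i(Q)\le T(P)$.*

*Proof.* Let $Q$ minimize $f_j$ among the runs of $P$ from $b$. Since $P$ is not safe, (R5) gives $f_j(Q)=B_j(P)$. Exposure gives $M(b)+\tau_b^2\le d(s_i,b)+\tau_b^1$, so the one-node route $(b)$ has $f_i\le T(P)$. By (R2), $f_i$ does not increase along $Q$. ∎

### 4.5 Joining segment

Let $Q$ start at $c$, and let $e$ be an exposed visit of $SIP_{s_j,c}$. The *backward extension* $\widehat Q$ follows this path from $e$ to $c$ and then follows $Q$.

**Lemma 4 (Backward Extension).** *If $Q$ is stable and $f_j(Q)\le S_j$, then $f_j(\widehat Q)\le f_j(Q)$, and $f_j(\widehat Q)\le f_j(R)$ for every prefix $R$ of $\widehat Q$.*

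*Proof.* Let $R$ end at a node $u$ before the beginning of $Q$. By (R3), agents following $\widehat Q$ reach $c$ by time $M(c)-\lambda(R)$. Therefore
$$f_j(\widehat Q)\le f_j(Q)-\lambda(R)\le S_j-\lambda(R)\le f_j(R).$$
The last step uses $S_j\le d(s_j,u)+\tau_u^1+d(u,g_j)$. The first step and $\lambda(R)\ge0$ give $f_j(\widehat Q)\le f_j(Q)$. The values of the remaining prefixes of $\widehat Q$ are those of the prefixes of $Q$, shifted by a common constant. Stability of $Q$ handles them. ∎

The joining agent $a_i$ may prefer to leave before $c$. The next lemma deals with this when its own way to $e$ is clear.

**Lemma 5 (Clear Start).** *Let $e$ be the first exposed visit of $SIP_{s_j,c}$, and let $R$ be a run of this path from $e$. Suppose that $SIP_{s_i,e}$ is clear and that, for some $K\le S_i$,*
$$f_i(R)\le K,\qquad f_i(R)+\Delta(R)\le\varphi K.$$
*Then one can find in polynomial time either a $\varphi$-PNE or a safe path $P$ of $a_i$ with $T(P)\le\varphi K$.*

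*Proof.* Let $R^*$ be the shortest prefix of $R$ with $f_i(R^*)\le K$, and let $z$ be its last node. Let $P$ be $\pi^i(R^*)$ without its mark. By (R1), every prefix of $R$ has $f_i+\Delta\le\varphi K$. In particular,
$$T(P)\le f_i(R^*)+\Delta(R^*)\le\varphi K.$$
Let $Q$ minimize $f_j$ among the runs of $P$ from $e$.

*Case 1: $f_j(Q)<S_j$.* If $Q$ contains $R^*$, then by (R2) and the choice of $R^*$, the value $f_i(Q)$ is at most $K$ and is smallest among the prefixes of $Q$. Otherwise, $f_i(Q)\le\varphi K$ and every prefix of $Q$ has $f_i>K$. In both cases, each agent's value at $Q$ is at most $\varphi$ times the right-hand side of (1). By Lemma 2, this remains true for $Q^+$. Both shortest paths to $e$ are clear, so (1) and (R4) show that $(\pi^1(Q^+),\pi^2(Q^+))$ is a $\varphi$-PNE.

*Case 2: $f_j(Q)\ge S_j$.* We show that $P$ is safe. This is immediate if $P$ is clear. Otherwise its first exposed visit $y$ is $e$ or a later visit. Let $t_y$ be the time at which $a_i$ alone reaches it, and let $Y$ be the run from $e$ to $y$. We claim that
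$$\max\{t_y,d(s_j,y)\}+\tau_y^2\ge\theta(Y).$$

- If $y$ is the visit $e$, equality holds.
- If $y$ lies later in $R^*$, agents following $Y$ reach it by time $d(s_j,y)$, by (R3).
- If $y$ lies after $R^*$, then $a_i$ alone leaves $z$ at time $T(P)-d(z,g_i)\ge K-d(z,g_i)\ge\theta(R^*)$. So agents following $Y$ reach $y$ by time $t_y$.

By the claim, each cooperative option of $a_j$ in Lemma 1 costs at least the $f_j$-value of a run of $P$ from $e$. All these values are at least $S_j$. ∎

## 5 Computing a Golden-Ratio Equilibrium

Two safe paths, each within a factor $\varphi$ of shortest, form a $\varphi$-PNE. We move the start of cooperation earlier and earlier until we find either an equilibrium or one such path.

### 5.1 Descent to an earlier meeting

Let $P^i_v=SIP_{s_i,v}\circ SIP_{v,g_i}$, without marks. Let $\mathcal P_i$ consist of $SIP_{s_i,g_i}$ and all paths $P_v^i$ with $T(P_v^i)\le\varphi S_i$. Define
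$$K_i^*=\max_{P\in\mathcal P_j}B_i(P)\le S_i,$$
and fix *budgets* $K_1,K_2$ with $K_i^*\le K_i\le S_i$.

**Definition 4 (Admissible Route).** A stable route $Q$ starting at $c$ is *admissible* if it has one of two types.

- *Type I:* $f_1(Q)\le K_1$ and $f_2(Q)\le K_2$.
- *Type II for $a_i$:* $f_j(Q)\le K_j$, $\ f_i(Q)\le\varphi K_i$, $\ M(c)\le K_i/\varphi$, and $SIP_{s_i,c}$ is clear.

Type II allows one agent to exceed its budget, provided that the meeting is early.

**Algorithm 1.** DESCEND$(Q,K_1,K_2)$. Repeat the following steps.

1. Replace $Q$ by its closure $Q^+$.
2. If $(\pi^1(Q),\pi^2(Q))$ is a $\varphi$-PNE, return it.
3. Choose an agent $a_i$ that can gain more than a factor $\varphi$. Let $e$ be the first exposed visit of $\pi^j(Q)$. Let $R$ minimize $f_i$ among the runs of $\pi^j(Q)$ from $e$.
4. If $R$ contains the marked visit, replace $Q$ by its backward extension to $e$ and go to step 1.
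5. If $SIP_{s_i,e}$ is clear, return the outcome of Lemma 5 with $K=K_i$.
6. Let $b$ be the first exposed visit of $SIP_{s_i,e}$. If $P^i_b$ is safe, return it.
7. Replace $Q$ by the route that Lemma 3 gives for $P_b^i$.

**Lemma 6.** *Started from an admissible route, Algorithm 1 stops within $|V|$ iterations. It returns either a $\varphi$-PNE or a safe path $P$ of some agent $a_i$ with $T(P)\le\varphi K_i$.*

*Proof.* We show that each iteration either returns such an output or produces an admissible route whose first node has smaller $M$. Step 1 preserves admissibility and the first node $c$.

Suppose we reach step 3. If $Q$ has type II for one agent, then (1) and (R4) show that the other agent is playing a best response. Hence $Q$ has type I, or type II for the chosen agent $a_i$. Put $B=B_i(\pi^j(Q))$. By (R4),
$$B<f_i(Q)/\varphi\le K_i\le S_i.$$
By (1) and stability, $SIP_{s_j,c}$ is not clear, so $e$ is one of its visits. Then $B=f_i(R)$ by (R5), and $M(e)<M(c)$ by (R3).

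In type I, $B\le K_i/\varphi$ and $M(c)\le f_i(Q)\le K_i$. In type II, $B\le K_i$ and $M(c)\le K_i/\varphi$. Since $M(e)\le\min\{B,M(c)\}$, both types give
$$B\le K_i,\qquad B+M(c)\le\varphi K_i,\qquad M(e)\le K_i/\varphi.\tag{2}$$

*Step 4.* The runs from $e$ that contain the marked visit have the same values as the runs from that visit, up to a common shift. Since $Q$ is stable and closed, $\widehat Q$ minimizes $f_i$ among them. Thus $f_i(\widehat Q)=B\le K_i$, and no prefix of $\widehat Q$ has smaller $f_i$. Lemma 4 gives the corresponding properties for $a_j$. So $\widehat Q$ has type I and starts at $e$.

If step 4 does not apply, then $R$ is a run of $SIP_{s_j,c}$. By (R3) and (2),
$$f_i(R)+\Delta(R)\le B+M(c)\le\varphi K_i.\tag{3}$$

*Step 5.* The hypotheses of Lemma 5 hold by (2) and (3).

*Steps 6 and 7.* The path $P_e^i$ passes through $b$. Using (R1) and (3),
$$T(P_b^i)\le T(P_e^i)\le f_i\big((e)\big)+\Delta_e\le\varphi K_i.$$
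This justifies the output in step 6. It also shows that $P_b^i\in\mathcal P_i$, so $B_j(P_b^i)\le K_j$. The first exposed visit of $P_b^i$ is $b$. Step 7 therefore gives a stable route from $b$ with $f_j\le K_j$ and $f_i\le\varphi K_i$. The path $SIP_{s_i,b}$ is clear, and $M(b)<M(e)\le K_i/\varphi$ by (R3) and (2). So the new route has type II for $a_i$. ∎

### 5.2 Existence guarantee

**Theorem 1.** *Every IC2PP instance has a $\varphi$-PNE whose paths have $O(|V|^3)$ nodes, possibly with repetitions. It can be computed in polynomial time. The same holds on directed graphs in which each agent can reach its target.*

*Proof.* We first find either a $\varphi$-PNE or a safe path of $a_2$ with time at most $\varphi S_2$. If $SIP_{s_2,g_2}$ is safe, we take it. Otherwise, Lemma 3 gives a route of type I for the budgets $(K_1^*,S_2)$, and we run Algorithm 1.

Only one of its outcomes needs further work, namely a safe path $P^1$ of $a_1$ with $T(P^1)\le\varphi K_1^*$. In that case, choose $P^2\in\mathcal P_2$ with $B_1(P^2)=K_1^*$. Both paths are unmarked, so
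$$T(P^1\mid P^2)\le T(P^1)\le\varphi B_1(P^2),\qquad T(P^2\mid P^1)\le\varphi S_2=\varphi B_2(P^1).$$
Thus $(P^1,P^2)$ is a $\varphi$-PNE.

Now repeat the argument with the agents exchanged. If neither attempt produces an equilibrium, each $a_i$ has a safe path of time at most $\varphi S_i$, and these two paths form one. No step of the argument reverses an edge, so it also applies to directed graphs, with $d=\infty$ for unreachable pairs.

**Complexity Analysis.** There are at most $2|V|$ iterations in total, and each lengthens the route by $O(|V|^2)$ nodes. Distances are computed by Dijkstra's algorithm, best responses by Lemma 1, and costs by simulating the two paths. For rationals $x,y\ge0$, the test $x\le\varphi y$ is equivalent to $x^2\le xy+y^2$. Hence the running time is polynomial. ∎

## 6 The Golden Ratio Is Tight

We build a chain of nodes along which $a_2$ is always tempted to leave one step before $a_1$ stops needing its help.

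### 6.1 The chain instance

Fix a rational $\alpha\in[3/2,\varphi)$. Since $\alpha(\alpha-1)<1$, we can choose rationals $\sigma,q$ and a positive integer $n$ with
$$\alpha<\sigma,\qquad(\alpha-1)\sigma<1-\tfrac1n,\qquad1<q<\tfrac2\alpha.$$
Note that $\sigma<2$. Let $k=2n+2$ and $\gamma=(k+2)\varepsilon$. Here $\varepsilon\in(0,q-1)$ is a rational small enough that
$$\alpha(q+\gamma)<2,\qquad(\alpha-1)(\sigma+\gamma)<1-\tfrac1n,\qquad\alpha(1+\gamma)<\sigma.\tag{4}$$

The instance has *gates* $c_0,\dots,c_k$ with $\tau^1=1$ and $\tau^2=0$. The four *terminals* $s_1,s_2,g_1,g_2$ have $\tau^1=\tau^2=4$. Put $\ell_t=(k+1-t)\varepsilon$ and $h_t=\varepsilon+\frac{t-1}{2n}$. The edges are as follows.

| Edge | Range | Time |
|---|---|---|
| $c_tc_{t-1}$ | $1\le t\le k$ | $\varepsilon$ |
| $s_1c_t$ | $t$ odd | $\ell_t$ |
| $s_2c_t$ | $t$ even | $\ell_t$ |
| $s_1c_k$ | | $1+\varepsilon$ |
| $c_tg_1$ | $t\ge2$ even | $\varepsilon$ |
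| $c_tg_2$ | $t$ odd | $h_t$ |
| $c_0g_1$ | | $q-1$ |
| $c_0g_2$ | | $\sigma-1$ |

We have $S_1=2+2\varepsilon$ and $\sigma\le S_2\le\sigma+\gamma$. We use three further observations.

**(O1)** No meeting occurs before time $1$. To attend the first meeting, one agent must have passed a node alone or used the edge $s_1c_k$.

**(O2)** Either agent can reach $c_t$ alone by time $\ell_t+1$, directly or through $c_{t+1}$. Hence the first visit of every strategy is exposed. If that visit is at $c_t$, the other agent can join it by time $\ell_t+1$.

**(O3)** For even $t\ge2$, we have $d(c_t,g_2)\ge1+h_{t-1}$. A path that passes only one node leaves from $c_{t-1}$ or $c_{t+1}$. Any other path takes at least $2+\varepsilon$.

**Lemma 7.** *Every $\alpha$-PNE of the chain instance has a meeting at a time $\theta$ with*
$$\frac{\sigma-1-\alpha\varepsilon}{\alpha-1}\le\theta\le\alpha(1+\gamma)+1-q<2.\tag{5}$$
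*The same holds in the game in which only simple paths are allowed.*

*Proof.* Let $C_1,C_2$ be the costs and $B_1,B_2$ the best-response values. By (O2), $a_1$ can join $a_2$ at its first visit and go straight to $g_1$. This gives $B_1\le q+\gamma$. It gives $B_1\le1+\gamma$ if that visit is not at $c_0$. By (4),
$$C_1\le\alpha(q+\gamma)<2,\qquad C_2\le\alpha(\sigma+\gamma)<\frac{\alpha}{\alpha-1}\le3.$$
So neither agent passes through a terminal. Since $C_1<S_1$, the agents meet. Let their last meeting be at $c_t$, at time $\theta\ge1$. Agent $a_1$ has no time to pass another gate, so $t$ is even and $a_1$ goes straight to $g_1$.

*The last meeting is at $c_0$.* If $t=k$, then (O3) gives $C_2\ge2+h_{k-1}>3$. Hence $t<k$, and $c_t$ is not adjacent to $s_1$. Before the last meeting, $a_1$ must therefore visit an odd gate of index at most $t+1$. Agent $a_2$ can join $a_1$ at its first visit, follow it to the first such gate, and go straight to $g_2$. By Lemma 1(a), it leaves that gate no later than $a_1$ does in the equilibrium. Consequently,
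$$B_2\le\theta+h_{t+1}.\tag{6}$$
If $t\ge2$, then (O3) and (6) give
$$\alpha B_2\ge C_2\ge\theta+1+h_{t-1}\ge B_2+1-\tfrac1n.$$
This contradicts (4), because $B_2\le\sigma+\gamma$. So $t=0$.

*Lower bound on $\theta$.* We now have $\theta+\sigma-1\le C_2\le\alpha(\theta+\varepsilon)$ by (6). This is the first inequality in (5).

*Upper bound on $\theta$.* Suppose the first visit of $a_2$ is at $c_0$. If $a_1$ begins at $c_1$, then $B_2\le1+\gamma$ by (O2), while $C_2\ge\sigma$. This contradicts (4). Otherwise, $a_1$ begins at a gate of index at least $3$. The first meeting occurs before time $2$, so each agent passes at most one gate before it. At that meeting, $a_2$ would be at index at most $1$ and $a_1$ at index at least $2$, which is impossible.

Thus $a_2$ does not begin at $c_0$, and $\theta+q-1=C_1\le\alpha(1+\gamma)$. The last inequality in (5) follows from (4).

Finally, all deviations used above are simple when the equilibrium paths are. Only the one giving (6) needs checking. If $a_1$ begins at index at most $t+1$, then $a_2$ leaves it at once. Otherwise, the simple path of $a_1$ runs down the chain, so it avoids the higher gate, if any, through which $a_2$ joins. ∎

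### 6.2 Lower bounds

**Theorem 2.**

1. *For every $\alpha<\varphi$ there is an undirected graph with the following property. For every $N\ge2$, it can be given times of $O(\log N)$ bits so that no $\alpha$-PNE has both paths of at most $N$ nodes. For $N\ge|V|$, the game restricted to simple paths has no $\alpha$-PNE either.*
2. *There is an undirected instance with no $1.57$-PNE, whatever the lengths of the paths.*
3. *For every $\alpha<\varphi$ there is a directed acyclic instance with no $\alpha$-PNE.*

*Proof.* Increasing $\alpha$ if necessary, assume it is rational and at least $3/2$.

1. Consider an $\alpha$-PNE whose paths have at most $N$ nodes each. Every departure time from a gate equals an arrival time of one of the agents at that gate, plus $0$ or $1$. Trace the time $\theta$ of Lemma 7 back to a source in this way. The trace uses at most $2N$ chain edges and one source edge. Hence $\theta$ exceeds an integer by at most $(2N+k+1)\varepsilon$. Since $\theta<2$,
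$$\theta\le1+(2N+k+1)\varepsilon.$$
But $(\sigma-1)/(\alpha-1)>1$. Choosing $\varepsilon=1/(AN)$, for a large enough integer $A$ depending only on $\alpha$, contradicts (5).

2. Take $\alpha=1.57$, $\sigma=1.75$, $q=1.27$ and $n=401$. As $\varepsilon\to0$, the lower bound in (5) tends to $25/19>1.31$, and the upper bound tends to $1.30$. So (5) is impossible for small $\varepsilon$.

3. Orient each edge from its first to its second node as written in the table. The lower bounds on times remain valid, and every deviation in the proof of Lemma 7 respects the orientation. All paths now have at most $k+3$ nodes, so the argument of part 1 applies with $N=k+3$. ∎

The instances in part 1 have size $O(\log N)$. An algorithm that writes out an $\alpha$-PNE of them therefore needs exponential time.

## 7 Hardness Below the Threshold

**Theorem 3.** *Fix a rational $\alpha\in[1,\varphi)$. The following hold for undirected instances with times written in binary, even when the number of cooperation nodes depends only on $\alpha$.*

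1. *Deciding whether some pair of simple paths is an $\alpha$-PNE is NP-hard, whether or not deviations must also be simple.*
2. *If $\alpha\le1.57$, deciding whether any $\alpha$-PNE exists is NP-hard.*

The full proof is in Appendix B.

*Proof Sketch.* We attach a new meeting point to the chain instance. Agent $a_2$ can reach it directly at a time $L$. Agent $a_1$ reaches it through a ladder whose travel times encode subset sums. If $a_1$ arrives after $L$, it gains too much by travelling alone. If it arrives before $L$, then $a_2$ gains too much by taking a slightly faster way through the chain. So an equilibrium exists exactly when the ladder has a path of time $L$.

For $\alpha=1$, the list of non-dominated PNEs is nonempty exactly when a PNE exists. This list therefore cannot be computed in polynomial time unless P = NP.

## 8 Conclusions

Intermittent cooperation between two agents need not have an exact equilibrium, but it always has a $\varphi$-approximate one. This factor is the best possible for equilibria of polynomial length, and for all equilibria on directed graphs.

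Two questions remain. On undirected graphs, agents can deliberately lose time by walking back and forth together. When they may do so without limit, we know only that the existence threshold lies in $[1.57,\varphi]$. When paths must be simple, our lower bound of $\varphi$ applies but our algorithm does not, since an agent may double back to help the other.

## Appendix A: Proof of Lemma 1

Until their first meeting, both agents travel alone and neither can get past a marked visit. If the first meeting is at visit $r$ of $\pi$, then $a_j$ arrives at time $t_r$, and $a_i$ arrives no earlier than $d(s_i,v_r)$. So visit $r$ is exposed. Without a meeting, the cost of $a_i$ is at least $S_i$. This settles the case where $\pi$ is clear.

(a) Agent $a_j$ reaches visit $r_0$ at time $t_{r_0}$. A meeting there would be the first, so it ends no earlier than $\theta_{r_0}$. Without one, $a_j$ either stays forever or leaves at $t_{r_0}+\tau^1_{v_{r_0}}$, which is at least $\theta_{r_0}$ by exposure. Every later visit $r$ lasts at least $\tau^2_{v_r}$.

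(b) If the last meeting is at visit $r$, then (a) shows that the cost of $a_i$ is at least $\theta_r+d(v_r,g_i)$. This gives the lower bound on $B_i(\pi)$.

For the upper bound, let $a_i$ take $SIP_{s_i,v_{r_0}}$, mark its visit of $v_{r_0}$, follow $\pi$ to visit $r$, and finish along $SIP_{v_r,g_i}$. No visit of $\pi$ before $r_0$ hosts a meeting. By exposure, $a_i$ reaches $v_{r_0}$ before the availability of $a_j$ at visit $r_0$ expires. The agents therefore meet there and leave at time $\theta_{r_0}$. They then travel together and leave visit $r$ at time $\theta_r$. The remaining visits of $a_i$ are unmarked, so it needs at most $d(v_r,g_i)$ further time. ∎

## Appendix B: Proof of Theorem 3

We reduce from SUBSET SUM, which is NP-complete [6]: given positive integers $x_1,\dots,x_r$ and $X$, decide whether some subset of the $x_t$ sums to $X$.

**Construction.** Let $\beta=\max\{\alpha,1.57\}$. Take the chain instance for the factor $\beta$, with the parameters of Theorem 2(2) if $\beta=1.57$. For all small $\varepsilon$, it has no $\beta$-PNE of the kind under consideration.

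Choose a rational $w$ with $\beta-1<w<\sigma-1$, and let $L=1+w+\gamma$. Fix $\varepsilon$ small enough that, in addition,
$$L+2\varepsilon\le\sigma,\quad 2+2w>\beta(2+2\varepsilon),\quad \sigma+2w>\beta(\sigma+\gamma),\quad 2-\gamma>\beta(q+\gamma).\tag{7}$$
All four inequalities are strict at $\varepsilon=0$. For the third, use $2w>2(\beta-1)>\sigma(\beta-1)$.

Add nodes $z,z'$ with $\tau^1=4$ and $\tau^2=0$, and the following edges, all of positive time.

| Edge | $c_0z$ | $s_2z$ | $zg_2$ | $zz'$ | $z'g_1$ | $z'g_2$ |
|---|---|---|---|---|---|---|
| Time | $w$ | $L$ | $2\varepsilon$ | $\varepsilon$ | $\alpha(2+2\varepsilon)-L-\varepsilon$ | $\alpha(L+2\varepsilon)-L-\varepsilon$ |

Next, add a *ladder* $s_1=u_0,u_1,\dots,u_r=z$, whose new nodes have no delay. Put
$$\eta=\frac{L}{2r(X+1)+X},\qquad\mu=(X+1)\eta.$$
Join $u_{t-1}$ to $u_t$ by two branches of two edges each. One branch has times $\mu,\mu$, and the other has times $\mu,\mu+\eta x_t$. We have $L=2r\mu+\eta X<(2r+1)\mu$. So a ladder path from $s_1$ to $z$ of time $L$ has exactly $2r$ edges, and one exists if and only if the SUBSET SUM instance is solvable.

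Passing $z$, $z'$ or a terminal alone takes time $4$. Hence $S_1=2+2\varepsilon$ and $\sigma\le S_2\le\sigma+\gamma$ as before. Observation (O1) also remains true, because $a_2$ alone reaches no new node before time $1$. Through $c_0$, agent $a_2$ can reach $z$ alone at time $L-\varepsilon$.

**Direction 1: a solution gives an equilibrium.** Let $a_1$ take a ladder path of time $L$, and let $a_2$ take the edge $s_2z$. Both continue through $z'$ to their targets. These paths are simple, and their costs are $\alpha S_1$ and $\alpha(L+2\varepsilon)$.

The first exposed visit of each path is $z$, where Lemma 1 gives departure time $L$. If $a_1$ leaves there, its cost is at least $L+w+1>S_1$, so $B_1=S_1$. If $a_2$ leaves there, its cost is $L+2\varepsilon\le S_2$, so $B_2=L+2\varepsilon$. The joint strategy is therefore an $\alpha$-PNE against all deviations.

**Direction 2: an equilibrium gives a solution.** Consider an $\alpha$-PNE with costs $C_1,C_2$. Every deviation used below is simple. Since $C_i\le\alpha S_i<4$, no agent passes through a terminal, and every visit of $z$ or $z'$ is a meeting.

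*Case 1: $a_2$ begins at a gate.* By (O2) and (7), $C_1\le\beta(q+\gamma)<2-\gamma$. Agent $a_2$ can first reach $z$ only from $c_0$, so any meeting at $z$ occurs at time at least $1+w$. From such a meeting, $a_1$ would reach $g_1$ either through $c_0$, after time $1+2w>2$, or through $z'$, at time at least $\alpha S_1-\gamma>2-\gamma$. Both are too late.

So neither agent visits $z$, and both paths lie in the chain instance. They form a $\beta$-PNE there, a contradiction.

*Case 2: $a_2$ begins at $z$.* Let $t$ be the time at which $a_1$ first reaches $z$. The first meeting is at $z$ at time $\max\{L,t\}$, and any meeting at a gate occurs after time $1+2w$. Consider the location of the last meeting.

- If it is at $z$ or at an odd gate, $a_1$ must still pass a gate alone. Then $C_1\ge2+2w>\alpha S_1$.
- If it is at an even gate, $a_2$ needs at least $\sigma-1$ further time. Then $C_2\ge\sigma+2w>\alpha S_2$.
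- If it is inside the ladder, an agent must still pass $z$ or $s_1$ alone.

All three are impossible, so the last meeting is at $z'$. This gives
$$C_1\ge\max\{L,t\}-L+\alpha S_1,\qquad C_2\ge\alpha(L+2\varepsilon).$$
The first inequality forces $t\le L<2$. Agent $a_1$ alone cannot leave $c_0$ before time $2$, so it came through the ladder. None of those ladder visits is marked, since it passed them before the first meeting.

The deviation $(s_2,c_0,z,g_2)$ now gives $a_2$ the cost $\max\{t,L-\varepsilon\}+2\varepsilon$. The second inequality then forces $t\ge L$. Hence $t=L$, and the SUBSET SUM instance is solvable.

The reduction takes polynomial time and uses $k+3$ cooperation nodes, where $k$ depends only on $\alpha$. ∎
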